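# Size Transferability of Graph Convolutional Networks across Sparsity: A Short Proof by Counting Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Shu, Sheng, Ji, Feng and Hu (2026) bound the transfer error of a graph convolutional network (GCN) between two graphs of different sizes and densities sampled from one generalized graphon. Their proof treats truncation, sampling and stretching separately, and it invokes a spectral concentration theorem for random graphs. We give a short, self-contained proof of the same result. A single one-dimensional inequality, obtained by counting the nodes below each level, compares the stretched graph directly with its limit. The only probabilistic tools are three elementary moment bounds and one application of Markov's inequality. The rates and the architecture constant are preserved, and the conditions on the graph sizes are no longer needed.

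## 1. Introduction

A GCN has the same parameters on every graph, so it can be trained on a small graph and run on a large one. To justify this, one usually shows that both outputs lie near a common limit. The classical graphon limit of a sparse sequence is zero, but stretching each graph to unit edge mass gives a useful limit on the half-line (Borgs et al., 2018; Ji et al., 2024).

Shu et al. (2026, Theorem 5.1) make this quantitative. Their bound has a density term, which decreases as the sampling window widens, and a size term of order $n^{-1/2}+n^{-1/4}$. Their proof passes through a stretched truncation of the limit. It therefore controls two changes of stretching coefficient and one discretization, each for both the kernel and the signal.

Two observations remove most of this work. First, the nodes with latent label at most $y$ fill an initial interval of the stretched graph, and in the limit this interval is $[0,y]$. The discrepancy between the two lengths controls sampling, stretching and zero-padding together. Second, the original proof needs a sharp spectral estimate because it bounds the edge density through the operator norm and then takes a square root. If the density is bounded through its variance instead, a fourth moment suffices for the operator norm.

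*Table 1.* Ingredients of the two proofs.

| Step | Shu et al. (2026) | This paper |
|---|---|---|
| Truncation, discretization, stretching | Six estimates (their C.2, C.3, D.1.2, D.1.3, and two in Lemma D.6) | One inequality, (5) |
| Latent labels | Beta moments of order statistics | Binomial variance |
| Edge noise | Theorem of Lei & Rinaldo (2015) | Fourth moment |
| Edge density | Through the operator norm | Variance |
| Network | Induction on layers | The same |

The contributions are the following.

- We prove the full transferability theorem without using any lemma of the original paper or any random matrix theorem.
- The proof covers all graph sizes and any dependence between the two graphs, with explicit constants.

## 2. Related Work

**Transfer in Dense Graphs.** Comparing two networks through a graphon limit, layer by layer, goes back to Ruiz et al. (2020); see also Maskey et al. (2023). Levin et al. (2025) formulate the principle as continuity on a limit space. Operator norm rates for sorted samples of Lipschitz graphons appear in Avella-Medina et al. (2020) and Zhu et al. (2026). These rates concern a fixed domain, without random stretching.

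**Transfer in Sparse Graphs.** Keriven et al. (2020) study graphons multiplied by a sparsity factor, and Le & Jegelka (2023) study graphops. The sampling scheme used here is due to Ji et al. (2024), who prove qualitative convergence. Shu et al. (2024) stretch by the expected density and obtain a bound with non-vanishing terms. The closest work is Shu et al. (2026), which contains the only earlier proof of the theorem that we know. From it we retain the separation of edge probabilities from edge noise, and the network stability argument (Lemma C.1).

**Tools.** Inequality (5) adapts the classical formula for the one-dimensional Wasserstein distance as the area between distribution functions (see Bobkov & Ledoux, 2019). Ji et al. (2024) also pass from $L^1$ to $L^2$ by boundedness. The fourth moment bound is a basic case of the trace method (see Füredi & Komlós, 1981), and the variance bound is the usual overlap count for U-statistics (Hoeffding, 1948). Each is proved below in the form needed.

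## 3. The Sparse Random Graph Model

We use the model of Shu et al. (2026). Fix a symmetric integrable kernel $W_{\mathbb R_+}:\mathbb R_+^2\to[0,1]$ with $s=\|W_{\mathbb R_+}\|_1^{1/2}>0$, and a bounded signal $X_{\mathbb R_+}:\mathbb R_+\to\mathbb R$. We write their stretched forms simply as
$$W(u,v)=W_{\mathbb R_+}(su,sv),\qquad X(u)=X_{\mathbb R_+}(su).$$
Thus $\|W\|_1=1$.

### 3.1. The Sparse Graphon Sequence

Stage $m$ has a truncation length $t_m>0$. Its graphon and signal are $W_m(u,v)=W_{\mathbb R_+}(t_mu,t_mv)$ and $X_m(u)=X_{\mathbb R_+}(t_mu)$, for $u,v\in[0,1]$. For a fixed stage, put
$$t=t_m/s,\qquad W'=W\mathbf 1_{[0,t]^2},\qquad X'=X\mathbf 1_{[0,t]},\qquad \theta=\|W-W'\|_1 .$$
The edge density of the stage is $p_m=\|W_m\|_1=(1-\theta)/t^2$.

### 3.2. The Sparse Graph Sequence

The graph $G_{m,n}$ is an $n$-node sample of $(W_m,X_m)$. Equivalently, draw $n$ independent uniform labels from $[0,t]$. As in Appendix D.1 of Shu et al. (2026), number the nodes so that the labels satisfy $z_1\le\dots\le z_n$. Node $i$ has feature $X(z_i)$. Given the labels, the symmetric adjacency matrix $S$ has independent entries
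$$S_{ij}\sim\mathrm{Ber}\big(W(z_i,z_j)\big),\qquad i\le j.$$

### 3.3. The Stretched Form

Let $\hat p=n^{-2}\sum_{i,j}S_{ij}$ be the observed density. If the graph has an edge, stretching spreads its nodes evenly over an interval of length $b=\hat p^{-1/2}\le n$:
$$\overline W^{\mathfrak s}_{m,n}(u,v)=S_{\lceil nu/b\rceil,\lceil nv/b\rceil},\qquad \overline X^{\mathfrak s}_{m,n}(u)=X(z_{\lceil nu/b\rceil}),\qquad u,v\in(0,b].$$
Both functions vanish elsewhere, and $\|\overline W^{\mathfrak s}_{m,n}\|_1=1$. Stretching is undefined for an edgeless graph, and in that case we set both functions to zero.

## 4. Generalized Graphon Convolutional Networks

A symmetric kernel $K$ acts on $L^2(\mathbb R_+)$ by $T_Kf=\int K(\cdot,v)f(v)\,dv$. Its operator norm satisfies $\|K\|_{2,2}\le\|K\|_2$ by Cauchy–Schwarz.

A generalized graphon convolutional network (GWCN) has $L$ layers, widths $F_0=1,F_1,\dots,F_L$, and a family $\mathcal H$ of polynomial filters $h(x)=\sum_{r=0}^Rh_rx^r$. Starting from $f^0_1=f$, it computes
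$$f^{l+1}_j=\sigma\Big(\sum_{i=1}^{F_l}h^l_{ij}(T_K)f^l_i\Big),\qquad \Phi(K,f,\mathcal H)=(f^L_j)_{j\le F_L}\in L^2(\mathbb R_+;\mathbb R^{F_L}).$$
Define
$$c=\max_{h\in\mathcal H}\max\Big\{\sum_r|h_r|,\ \sum_r r|h_r|\Big\},\qquad C(\mathcal H)=L\,c^L\sqrt{F_L}\prod_{l=0}^{L-1}F_l .$$

For $F_L=1$, this is the constant $L\big(\prod_{l<L}F_l\big)O(R^{2L})$ of Shu et al. (2026). Their statement reads $F_0=F_1=1$, while their proof takes $F_0=F_L=1$. We allow arbitrary $F_1,\dots,F_L$, and the factor $\sqrt{F_L}$ accounts for multiple output channels.

## 5. Main Result

We state the theorem first and then the two lemmas behind it. The assumptions are those of Shu et al. (2026).

**AS1.** The kernel $W_{\mathbb R_+}$ is $A_W$-Lipschitz in each variable. For every $k>0$ there is a constant $C_k$ with $W_{\mathbb R_+}(u,v)\le C_k(1+u)^{-k}(1+v)^{-k}$.

**AS2.** The signal $X_{\mathbb R_+}$ is square-integrable and $A_X$-Lipschitz.

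**AS3.** The activation $\sigma$ is $1$-Lipschitz, and $\sigma(0)=0$.

Write $L_X^2(\tau)=\|X_{\mathbb R_+}\|_{L^2([\tau,\infty))}$ for the tail norm of the signal, and set
$$A=\max\{1,\ sA_W,\ sA_X,\ \|X\|_\infty,\ \|X\|_2\}.$$

### 5.1. Transferability of GWCNs

**Theorem 5.1** (Transferability of GWCNs). *Assume AS1–AS3, and suppose that each of $[0,t_m]^2$ and $[0,t_M]^2$ carries at least half the mass of $W_{\mathbb R_+}$. Let $n,N\ge1$ and $\epsilon_1,\epsilon_2\in(0,1)$. With probability at least $(1-\epsilon_1)(1-\epsilon_2)$, for every $\mathcal H$ and every $k'>0$,*
$$
\begin{aligned}
&\big\|\Phi(\overline W^{\mathfrak s}_{m,n},\overline X^{\mathfrak s}_{m,n},\mathcal H)-\Phi(\overline W^{\mathfrak s}_{M,N},\overline X^{\mathfrak s}_{M,N},\mathcal H)\big\|_2\\
&\quad\le C(\mathcal H)\left(C_{\mathbb R_+}\Big(\frac1{t_m^{k'}}+\frac1{t_M^{k'}}\Big)+\frac{L_X^2(t_m)+L_X^2(t_M)}{\|W_{\mathbb R_+}\|_1^{1/4}}\right)\\
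&\qquad+C(\mathcal H)\left(\frac{C_{m,1}}{n^{1/2}}+\frac{C_{m,2}}{n^{1/4}}\right)+C(\mathcal H)\left(\frac{C_{M,1}}{N^{1/2}}+\frac{C_{M,2}}{N^{1/4}}\right).
\end{aligned}\tag{1}
$$
*Here*
$$C_{\mathbb R_+}=\frac{13A^2\sqrt{C_{2k'+4}}}{s^{5/2}},\qquad C_{m,1}=\frac{1600A}{\epsilon_1\,p_m},\qquad C_{m,2}=\frac{30A^2}{\epsilon_1^{1/4}p_m},\tag{2}$$
*and $C_{M,1},C_{M,2}$ are defined in the same way from $p_M$ and $\epsilon_2$ (proof in Appendix C).*

Inequality (1) is inequality (9) of Shu et al. (2026), and the half-mass condition is the hypothesis of their Lemma 5.2. Taking $\epsilon_i=\epsilon_{u,i}$ gives a probability at least as large as their $\prod_{i=1}^2(1-\epsilon_{u,i})(1-\epsilon_{b,i})$. The conditions on $n$ and $N$ from their Lemmas 5.3 and D.1 are not needed.

The dependence on the stage and on the confidence level is no worse. Our $C_{m,1}$ and $C_{m,2}$ have orders $t_m^2/\epsilon_1$ and $t_m^2/\epsilon_1^{1/4}$. Those in their Theorem E.3 have orders $t_m^2/\epsilon_u$ and at least $t_m^{5/2}/\epsilon_u^{1/2}$. In both versions, the size term is small only when $n$ is large compared with a power of $t_m$.

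### 5.2. Comparison with the Limit

Let $q(y)$ be the fraction of labels that are at most $y$. The label error and the edge noise are
$$\delta=\frac1t\int_0^t\Big|q(y)-\frac yt\Big|\,dy,\qquad Z_{ij}=S_{ij}-W(z_i,z_j).$$
We write $\|Z\|$ for the spectral norm. The first lemma is deterministic.

**Lemma 5.2** (Comparison with the Limit). *Assume AS1 and AS2, and suppose that $G_{m,n}$ has an edge. With $D=(t+1)|b-t|+bt\delta$,*
$$\|\overline X^{\mathfrak s}_{m,n}-X'\|_2\le A\sqrt{2D},\qquad \|\overline W^{\mathfrak s}_{m,n}-W\|_{2,2}\le\sqrt{(b+t)AD+\theta}+\frac bn\|Z\|\tag{3}$$
*(proof in Appendix A).*

### 5.3. Moments of the Random Graph

Randomness enters the bounds in (3) only through $\delta$, $\|Z\|$ and $\hat p$. The second lemma controls all three.

**Lemma 5.3** (Moments of the Random Graph). *If $n\ge t^2$, then*
$$\mathbb E\Big[\delta^2+\big(\|Z\|/n\big)^4+t^2(\hat p-p_m)^2\Big]\le\frac{12}n\tag{4}$$
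*(proof in Appendix B).*

## 6. Conclusion

The transferability theorem of Shu et al. (2026) follows from a comparison of interval lengths, three moment bounds and the standard stability of the network. Neither an intermediate stretched graphon nor sharp spectral concentration is required. Rapid decay of the kernel is used only to bound the discarded mass $\theta$.

## A. Comparison with the Limit: Proof

Let $\phi(u)=z_{\lceil nu/b\rceil}$ be the label at position $u\in(0,b]$, and let $\phi(u)=\infty$ for $u>b$. The labels are sorted, so for $u>0$ and $0\le y\le t$,
$$\phi(u)\le y\iff u\le b\,q(y).$$
Hence $\mathbf 1\{\phi(u)\le y\}$ and $\mathbf 1\{u\le y\}$, as functions of $u$, differ on an interval of length $|bq(y)-y|$.

Let $f$ be $A$-Lipschitz and bounded by $A$ on $[0,t]$, and zero on $(t,\infty]$. The fundamental theorem of calculus gives, for all $z\in[0,\infty]$,
$$f(z)=f(t)\mathbf 1\{z\le t\}-\int_0^t\frac{df}{dy}(y)\,\mathbf 1\{z\le y\}\,dy .$$
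Subtract this identity at $z=u$ from the identity at $z=\phi(u)$, and integrate the absolute value over $u$. Since $q(t)=1$ and $|bq(y)-y|\le b|q(y)-y/t|+|b-t|$, we obtain
$$\|f\circ\phi-f\|_1\le A|b-t|+A\int_0^t|bq(y)-y|\,dy\le AD.\tag{5}$$

**Signal.** We have $\overline X^{\mathfrak s}_{m,n}=X'\circ\phi$ and $|X'\circ\phi-X'|\le2A$. Thus (5) gives $\|\overline X^{\mathfrak s}_{m,n}-X'\|_2^2\le2A^2D$.

**Kernel.** Let $P(u,v)=W'(\phi(u),\phi(v))$. Apply (5) to $W'(\cdot,\phi(v))$ for each $v\le b$, and then to $W'(u,\cdot)$ for each $u\le t$. These sections vanish for larger $v$ and $u$, so $\|P-W'\|_1\le(b+t)AD$. Since $|P-W|\le1$,
$$\|P-W\|_{2,2}^2\le\|P-W\|_2^2\le\|P-W\|_1\le(b+t)AD+\theta .$$

The remainder $\overline W^{\mathfrak s}_{m,n}-P$ is the step kernel with values $Z_{ij}$ on squares of side $b/n$. Its operator has matrix $(b/n)Z$ on the normalized indicators of the $n$ cells, and it vanishes on their orthogonal complement. Its norm is therefore $(b/n)\|Z\|$, which proves (3). $\square$

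## B. Moments of the Random Graph: Proof

**Labels.** The count $nq(y)$ is binomial with parameters $n$ and $y/t$. By Cauchy–Schwarz,
$$\mathbb E\delta^2\le\frac1t\int_0^t\operatorname{Var}q(y)\,dy\le\frac1{4n}.$$

**Noise.** Given the labels, the entries $Z_{ij}$ with $i\le j$ are independent, centered and bounded by $1$ in absolute value. Moreover,
$$\|Z\|^4\le\operatorname{tr}Z^4=\sum_{i,j,k,l}Z_{ij}Z_{jk}Z_{kl}Z_{li}.$$
If $i\ne k$ and $j\ne l$, cyclically adjacent factors are different variables. A nonzero mean would then require $\{i,j\}=\{k,l\}$ and $\{j,k\}=\{l,i\}$. These force $l=i=j$, a contradiction. At most $2n^3$ terms remain, so $\mathbb E(\|Z\|/n)^4\le2/n$.

**Density.** The value of $\hat p$ does not depend on the order of the nodes, so we compute with the unsorted, independent labels. Each off-diagonal entry of $S$ then has mean $p_m$, and so $|\mathbb E\hat p-p_m|\le1/n$.

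The entries $S_{ij}$ and $S_{kl}$ are independent unless they share a node. For each $(i,j)$, at most $4n$ pairs $(k,l)$ do so, and each has $\operatorname{Cov}(S_{ij},S_{kl})\le\mathbb ES_{ij}$. Thus $\operatorname{Var}\hat p\le4\,\mathbb E\hat p/n$. Using $t^2p_m\le1$ and $t^2\le n$,
$$t^2\,\mathbb E(\hat p-p_m)^2\le t^2\Big(\frac{4p_m}n+\frac5{n^2}\Big)\le\frac9n .$$
Adding the three bounds gives (4). $\square$

## C. Convergence and Transferability of GWCNs: Proof

### C.1. Stability of the Network

**Lemma C.1** (Stability). *Assume AS3. If $K,\widetilde K$ are symmetric $[0,1]$-valued kernels of mass at most $1$, then $\|K\|_{2,2},\|\widetilde K\|_{2,2}\le1$, and for all $f,\tilde f\in L^2(\mathbb R_+)$,*
$$\|\Phi(\widetilde K,\tilde f,\mathcal H)-\Phi(K,f,\mathcal H)\|_2\le C(\mathcal H)\big(\|\widetilde K-K\|_{2,2}\|f\|_2+\|\tilde f-f\|_2\big).$$

*Proof.* We have $\|K\|_{2,2}^2\le\|K\|_2^2\le\|K\|_1\le1$, and likewise for $\widetilde K$. Put $\rho=\|\widetilde K-K\|_{2,2}$. Telescoping gives $\|T_{\widetilde K}^r-T_K^r\|\le r\rho$. So for each filter, $h(T_K)$ and $h(T_{\widetilde K})$ have norm at most $c$, and their difference has norm at most $c\rho$.

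At layer $l$, let $a_l$ be the largest norm of a channel of the network on $(K,f)$. Let $d_l$ be the largest distance between corresponding channels of the two networks. By AS3,
$$a_{l+1}\le cF_l\,a_l,\qquad d_{l+1}\le cF_l\,(d_l+\rho a_l).$$
Induction gives $d_L\le c^L\big(\prod_{l<L}F_l\big)(d_0+L\rho a_0)$. The distance between the outputs is at most $\sqrt{F_L}\,d_L$. $\square$

### C.2. Proof of Theorem 5.1

Apply Lemma C.1 twice, passing through $(W,X')$:
$$\big\|\Phi(\overline W^{\mathfrak s}_{m,n},\overline X^{\mathfrak s}_{m,n},\mathcal H)-\Phi(W,X,\mathcal H)\big\|_2\le C(\mathcal H)\big(\|X-X'\|_2+\Delta\big),\tag{6}$$
where
$$\Delta=A\|\overline W^{\mathfrak s}_{m,n}-W\|_{2,2}+\|\overline X^{\mathfrak s}_{m,n}-X'\|_2 .$$
A change of variable gives $\|X-X'\|_2=L_X^2(t_m)/\|W_{\mathbb R_+}\|_1^{1/4}$. The half-mass condition says $\theta\le1/2$, and it implies $t^2\ge\|W'\|_1\ge1/2$.

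Write $\epsilon=\epsilon_1$. We claim that, with probability at least $1-\epsilon/2$,
$$\Delta\le13A^2\sqrt{t^3\theta}+\frac{1600At^2}{\epsilon\,n^{1/2}}+\frac{30A^2t^2}{(\epsilon n)^{1/4}}.\tag{7}$$

**Small graphs: $n\epsilon<400t^2$.** Both kernels have operator norm at most $1$, and $\|\overline X^{\mathfrak s}_{m,n}\|_2\le A\sqrt n$ because $b\le n$. Hence $\Delta\le3A+A\sqrt n\le4A\sqrt n$, which is at most the middle term of (7).

**Large graphs: $n\epsilon\ge400t^2$.** Put $\eta=5/\sqrt{n\epsilon}$ and $\gamma=\theta+t\eta\le3/4$. By Lemma 5.3 and Markov's inequality, with probability at least $1-\epsilon/2$,
$$\delta\le\eta,\qquad \|Z\|/n\le\sqrt\eta,\qquad t|\hat p-p_m|\le\eta .$$
Since $t^2p_m=1-\theta$, the last bound gives $|t^2\hat p-1|\le\gamma$. So the graph has an edge, and
$$b\le2t,\qquad |b-t|=b\,\big|1-t\sqrt{\hat p}\big|\le2t\gamma,\qquad D\le2t(t+2)\gamma\le8t^2\gamma .$$
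Substituting into Lemma 5.2, and using $A\ge1$ and $t^2\ge1/2$,
$$\Delta\le A\Big(\sqrt{24At^3\gamma+\gamma}+2\sqrt{t\gamma}+4t\sqrt\gamma\Big)\le13A^2\sqrt{t^3\gamma}\le13A^2\big(\sqrt{t^3\theta}+t^2\sqrt\eta\big).$$
This proves (7), because $13\sqrt5<30$.

**Conclusion.** Integrating the decay bound of AS1 outside $[0,t_m]^2$, with $k=2k'+4$, gives
$$t^3\theta\le\frac{t_m^3}{s^3}\cdot\frac{2C_k\,t_m^{1-k}}{s^2(k-1)^2}\le\frac{C_k}{s^5\,t_m^{2k'}} .$$
Together with $t^2\le1/p_m$, this turns (7) into
$$\Delta\le C_{\mathbb R_+}t_m^{-k'}+C_{m,1}n^{-1/2}+C_{m,2}n^{-1/4},$$
with the constants in (2). The event (7) involves neither $\mathcal H$ nor $k'$.

The same argument applies to $G_{M,N}$ with $\epsilon_2$. Whatever the dependence between the two graphs, both bounds hold with probability at least
$$1-\tfrac12(\epsilon_1+\epsilon_2)\ge(1-\epsilon_1)(1-\epsilon_2).$$
The triangle inequality through $\Phi(W,X,\mathcal H)$, with (6) for each graph, gives (1). $\square$
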